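# Sharp alternative theorems for \*-quasiconvex mappings of finitely many variables without semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P\ne Y$ be a closed convex cone with nonempty interior in a locally convex space $Y$, and let $G$ be a \*-quasiconvex mapping from a convex subset of $\mathbb R^d$ into $Y$. The known alternative theorem for $G$ assumes lower semicontinuity along segments, and fails without it. We determine what remains true. Let $1\le k\le d$. If no value of $G$ lies in $-\operatorname{int}P$, then $k+1$ multipliers certify this outside an affine subspace of codimension $k$. If no convex combination of $k+1$ values lies in $-\operatorname{int}P$, then one multiplier does so. For $k=d$ there is no exceptional set. Examples show that, for every such cone other than a half-space, the best possible replacements for $k+1$ are $\min\{k+1,m\}$ and $\min\{k+1,n\}$ respectively. Here $m$ is the number of extreme rays of the polar cone, and $n$ is its dimension. We give applications to duality, scalarization and minimax problems, and extend the case $k=1$, up to meagre sets, to Borel mappings from Banach spaces into separable normed spaces.

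**Key Words.** Theorem of the alternative, \*-quasiconvex mapping, pointed cone, Helly-type theorem, minimax theorem.

## 1 Introduction and statement of the problem

A theorem of the alternative provides a certificate for the inconsistency of a system of inequalities. Let $Y$ be a real Hausdorff locally convex space, and let $P\neq Y$ be a closed convex cone with nonempty interior and positive polar $P^*$. Let $G$ map a convex set $K$ into $Y$. We call $p\in P^*\setminus\{0\}$ a *multiplier*, and say that it is *valid at* $x$ if $\langle p,G(x)\rangle\ge0$. The condition

$$G(K)\cap(-\operatorname{int}P)=\emptyset \tag{1}$$

says that every point of $K$ has a valid multiplier. By separation, a single multiplier is valid on all of $K$ exactly when

$$\operatorname{co}(G(K))\cap(-\operatorname{int}P)=\emptyset. \tag{2}$$

Flores-Bazán, Hadjisavvas and Vera [4, Theorem 3.2] showed that (2) is equivalent to the pointedness of $\operatorname{cone}(G(K)+\operatorname{int}P)$, meaning that no finite sum of nonzero elements of this cone vanishes. Ruiz Galán [12] gave another sharp condition for the alternative, called infsup-convexity. Both conditions involve combinations of arbitrarily many values.

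The mapping $G$ is *\*-quasiconvex* if $\langle p,G(\cdot)\rangle$ is quasiconvex for every $p\in P^*$. By [4, Proposition 3.9], this is the same as the natural quasiconvexity of Tanaka [14]. For such mappings, Jeyakumar, Oettli and Natividad [7] proved that (1) implies (2) under the hypothesis

$$\langle p,G(\cdot)\rangle\ \text{ is lower semicontinuous on every segment of }K,\quad\forall\,p\in P^*. \tag{3}$$

The reason, found in [4, Corollary 3.11], is that $G(K)+P$ is then convex.

Hypothesis (3) cannot just be deleted. Take $P=\mathbb R^2_+$, $G(x)=(1,-2)$ for $x<0$ and $G(x)=(-2,1)$ for $x\ge0$. Every scalarization is monotone and (1) holds, but (2) fails. So two questions arise when (3) is dropped. How many multipliers are needed to certify (1)? And how many values of $G$ must be combined in (2) to obtain a single multiplier?

We answer both questions exactly for $K\subseteq\mathbb R^d$. The answers are governed by the codimension of the set that one is willing to neglect. For example, whatever $d$ and $Y$ are, (1) implies that there is a hyperplane with one multiplier valid throughout each open side. If no segment joining two values of $G$ meets $-\operatorname{int}P$, then a single multiplier is valid outside some hyperplane.

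Several earlier ideas are related to ours. Bounds of the form $d+1$ derived from Helly's theorem go back to Bohnenblust, Karlin and Shapley [2], who treated continuous convex payoffs. The bare existence of $d+1$ multipliers under (1) can also be obtained in that way, but Helly's theorem gives no bound independent of $d$. Our first theorem uses a flag of subspaces, as does lexicographic separation [9]. Our second uses the intersection theorem of Klee [8] and Berge [1], a familiar route to Sion's minimax theorem [13]. Ghitri and Hantoute [5] have a minimax inequality without lower semicontinuity, but it relies on convexity rather than quasiconvexity. We know of no earlier form of the bounds in terms of codimension.

Section 2 isolates the properties of sublevel sets that we use. Section 3 proves the two alternative theorems. Section 4 gives matching lower bounds for each cone, derives a characterization of two-dimensionality, and shows that the remaining hypotheses cannot be omitted. Section 5 contains applications.

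## 2 Notation and preliminary results

**Assumption.** Unless otherwise stated, $Y$ and $P$ are as in Section 1, $d\ge1$, and $K\subseteq\mathbb R^d$ is nonempty and convex.

We write $\operatorname{co}_j(A)$ for the set of convex combinations of at most $j$ points of $A$. The dimension of a set is that of its affine hull, with $\dim\emptyset=-1$. The *sides* of a hyperplane are the two open half-spaces that it bounds.

Fix $e\in\operatorname{int}P$. The set $B_P=\{p\in P^*:\langle p,e\rangle=1\}$ is a weak\* compact base of $P^*$. A vector $y$ lies outside $-\operatorname{int}P$ if and only if $\langle p,y\rangle\ge0$ for some $p\in B_P$.

**Definition 2.1** Let $E$ be a finite-dimensional real affine space, and let $B$ be a nonempty compact convex subset of a Hausdorff locally convex space. A family $(C_p)_{p\in B}$ of convex, possibly empty, subsets of $E$ is *admissible* if

$$D_x=\{p\in B:x\notin C_p\}$$

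is closed and convex for every $x\in E$.

If $G:K\to Y$ is \*-quasiconvex, then

$$C_p=\{x\in K:\langle p,G(x)\rangle<0\},\qquad p\in B_P, \tag{4}$$

is an admissible family in $\mathbb R^d$. Note that $D_x=B_P$ for $x\notin K$. Condition (1) says that $\bigcap_pC_p=\emptyset$.

In any admissible family, the convexity of the sets $D_x$ and $C_p$ gives, respectively,

$$C_r\subseteq C_p\cup C_q\quad\text{for } r\in[p,q], \tag{5}$$

$$D_z\subseteq\bigcup_{i\in I}D_{x_i}\quad\text{for } z\in\operatorname{co}\{x_i:i\in I\}. \tag{6}$$

For every $S\subseteq E$, the set

$$D(S)=\{p\in B:C_p\cap S=\emptyset\}=\bigcap_{x\in S}D_x$$

is compact and convex. Hence the images of the $C_p$ under an affine map form an admissible family. Admissibility is also preserved if all the $C_p$ are intersected with one convex set, or if $B$ is replaced by a nonempty closed convex subset.

Besides the theorems of Helly and Radon, we use two classical results on compact convex sets in Hausdorff locally convex spaces.

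* *Fan–Glicksberg theorem* [3, 6]. A multivalued mapping of a nonempty compact convex set into itself, with closed graph and nonempty convex values, has a fixed point.
* *Klee–Berge theorem* [1, 8]. Let $W,D_1,\dots,D_l$ be compact convex sets with $W\subseteq\bigcup_iD_i$. If $W\cap\bigcap_{i\ne j}D_i\neq\emptyset$ for every $j$, then $W\cap\bigcap_iD_i\ne\emptyset$.

**Proposition 2.2** *Let $(C_p)_{p\in B}$ be admissible in $E$.*

*(a) If $\dim C_p\ge j\ge 0$ for all $p$, then there are finitely many $j$-simplices such that each $C_p$ contains one of them.*

*(b) The sets $\{(x,p):x\in\operatorname{int}C_p\}\subseteq E\times B$ and $\bigcap_p\operatorname{int}C_p\subseteq E$ are open.*

*(c) If every $C_p$ has interior points, then there is a continuous $s:B\to E$ with $s(p)\in\operatorname{int}C_p$ for all $p$.*

**Proof.** For a simplex $T$, the set $U_T=\{p:T\subseteq C_p\}$ is open, because its complement is the union of the $D_x$ over the vertices of $T$. Compactness of $B$ gives (a).

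The first set in (b) is the union of the sets $\operatorname{int}T\times U_T$ over all full-dimensional simplices $T$. The second is then open because $B$ is compact.

For (c), cover $B$ by finitely many $U_T$ with $T$ full-dimensional, and take a subordinate partition of unity $(\theta_T)$. Put $s(p)=\sum_T\theta_T(p)z_T$, where $z_T$ is the barycentre of $T$. $\square$

**Proposition 2.3** *Let $(C_p)_{p\in B}$ be admissible in $E$, with $\dim E\geq1$, and let $W\subseteq E$ be open and convex. Suppose that*

$$\operatorname{int}C_p\cap\operatorname{int}C_q\ne\emptyset\quad\text{and}\quad W\cap\operatorname{int}C_p\neq\emptyset\qquad\forall\,p,q\in B.$$

*Then $W\cap\bigcap_p\operatorname{int}C_p\ne\emptyset$.*

**Proof.** We first show that $D'_x=\{p:x\notin\operatorname{int}C_p\}$ is convex. Let $p,q\in D'_x$ and choose $y\in\operatorname{int}C_p\cap\operatorname{int}C_q$. No point $x+t(x-y)$ with $t>0$ belongs to $C_p$, since otherwise $x\in\operatorname{int}C_p$. The same holds for $C_q$. By (5), these points lie outside $C_r$ for every $r\in[p,q]$. Thus $r\in D'_x$.

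Suppose that $D'_x\ne\emptyset$ for all $x\in W$. Proposition 2.2(c), applied to the sets $C_p\cap W$, gives a continuous $s$ with $s(p)\in W\cap\operatorname{int}C_p$. The mapping $p\mapsto D'_{s(p)}$ has nonempty convex values, and its graph is closed by Proposition 2.2(b). It therefore has a fixed point. At this point $s(p)\notin\operatorname{int}C_p$, a contradiction. $\square$

We call two sets *separated* if they lie in opposite closed half-spaces of some hyperplane. Each side of that hyperplane is then missed by one of the two sets. A convex set with empty interior is separated from itself. Together with the separation theorem, this gives the following.

**Remark 2.4** Consider a collection of convex sets in a space of positive finite dimension. If no two members, equal or not, are separated, then the interiors of any two members meet.

## 3 The alternative theorems without semicontinuity

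We first assume only (1) and allow several multipliers. The next lemma lets us pass to a hyperplane with multipliers that already deal with one of its sides. This is why each further codimension costs one multiplier rather than two.

**Lemma 3.1** *Let $(C_p)_{p\in B}$ be admissible in $E$, with $\dim E\ge2$ and $\bigcap_pC_p=\emptyset$. Let $H$ be a hyperplane with sides $E^+,E^-$, and suppose that $B^+=D(E^+)$ and $B^-=D(E^-)$ are nonempty. Then there are $p,q\in B^+\cup B^-$ such that $C_p\cap H$ and $C_q\cap H$ are separated in $H$.*

**Proof.** Suppose not, and let $O_p$ be the interior of $C_p\cap H$ in $H$. By Remark 2.4, the sets $O_p$ with $p\in B^+\cup B^-$ meet pairwise. The sets

$$N^\pm=\bigcap_{p\in B^\pm}O_p$$

are convex, and they are open in $H$ by Proposition 2.2(b).

For $q\in B^-$, apply Proposition 2.3 to $(C_p\cap H)_{p\in B^+}$ with $W=O_q$. It shows that $O_q$ meets $N^+$. We may therefore apply the same proposition to $(C_q\cap H)_{q\in B^-}$ with $W=N^+$. We obtain $N=N^+\cap N^-\ne\emptyset$.

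Choose $x\in N$ and $r\in B$ with $x\notin C_r$. Then $r\notin B^+\cup B^-$, so $C_r$ meets both $E^+$ and $E^-$. We claim that

$$N\subseteq\overline{C_r}. \tag{7}$$

Fix $p\in B^+$ and put $p_t=(1-t)p+tr$. Let $t_0<1$ be the largest $t\in[0,1]$ for which $p_t\in B^+$. Any $z\in N$ belongs to $C_{p_{t_0}}$. Since $D_z$ is closed, $z\in C_{p_t}$ for some $t\in\,]t_0,1]$. As $p_t\notin B^+$, the set $C_{p_t}$ also contains a point $y\in E^+$. By (5) and $C_p\cap E^+=\emptyset$,

$$[y,z[\ \subseteq C_{p_t}\cap E^+\subseteq C_r .$$

This proves (7).

Thus the convex set $\overline{C_r}$ contains a neighbourhood of $x$ in $H$ and a point on each side of $H$. Hence $x\in\operatorname{int}\overline{C_r}=\operatorname{int}C_r$, contrary to the choice of $r$. $\square$

Given affine coordinates $\xi_1,\dots,\xi_d$ on $\mathbb R^d$, put $E_0=\mathbb R^d$ and

$$E_j=\{\xi_1=\dots=\xi_j=0\},\qquad S_j^\pm=\{x\in E_{j-1}:\pm\,\xi_j(x)>0\}\qquad(1\le j\le d).$$

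The *cells* of these coordinates are

$$R_0=S_1^-,\qquad R_j=S_j^+\cup S_{j+1}^-\quad(1\le j<d),\qquad R_d=S_d^+\cup E_d .$$

They partition $\mathbb R^d$, and $R_0\cup\dots\cup R_k\supseteq\mathbb R^d\setminus E_k$.

**Proposition 3.2** *If $(C_p)_{p\in B}$ is admissible in $\mathbb R^d$ and $\bigcap_pC_p=\emptyset$, then there are affine coordinates and $p_0,\dots,p_d\in B$ such that $C_{p_j}\cap R_j=\emptyset$ for every $j$.*

**Proof.** We construct affine subspaces $\mathbb R^d=E_0\supset E_1\supset\dots\supset E_d$, each a hyperplane of the preceding one. Call the two sides of $E_j$ in $E_{j-1}$ the *sides of level $j$*. We require the following property.

> For each side $S$ of level $j$, some $C_p$ misses $S$ and, if $j\ge2$, also misses a side of level $j-1$.

By Proposition 2.3 with $W=\mathbb R^d$ and Remark 2.4, two of the sets $C_p$ are separated. This gives $E_1$. Suppose that $E_j$ has been found, with $j<d$. Lemma 3.1 applies to the family $(C_p\cap E_{j-1})_{p\in B}$ and $H=E_j$. It gives two sets, each missing a side of level $j$, whose traces on $E_j$ are separated. We take the separating hyperplane as $E_{j+1}$.

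We now choose the multipliers in reverse order. Take $p_d$ such that $C_{p_d}$ misses the point $E_d$. By convexity, $C_{p_d}$ misses a side of level $d$. Name that side $S_d^+$, and the other one $S_d^-$.

Once $S_j^\pm$ are named, with $j\ge2$, choose $p_{j-1}$ such that $C_{p_{j-1}}$ misses $S_j^-$ and a side of level $j-1$. Name the latter side $S_{j-1}^+$, and the other one $S_{j-1}^-$. Finally choose $p_0$ such that $C_{p_0}$ misses $S_1^-$.

For $\xi_j$ take any affine function that vanishes on $E_j$ and is positive on $S_j^+$. These functions are affine coordinates with the required cells. $\square$

**Theorem 3.3** *Let $G:K\to Y$ be \*-quasiconvex. The following are equivalent:*

*(a) $G(K)\cap(-\operatorname{int}P)=\emptyset$;*

*(b) there are affine coordinates on $\mathbb R^d$ and $p_0,\dots,p_d\in P^*\setminus\{0\}$ such that*

$$\langle p_j,G(x)\rangle\ge0\qquad\forall\,x\in K\cap R_j,\quad j=0,\dots,d.$$

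*In this case, for each $k=1,\dots,d$, we have $\max_{0\le j\le k}\langle p_j,G(x)\rangle\ge0$ for all $x\in K$ outside the affine subspace $E_k$ of codimension $k$. For $k=d$ the inequality holds on all of $K$.*

**Proof.** To get (b) from (a), apply Proposition 3.2 to the family (4). The converse and the last assertions follow from the covering properties of the cells. $\square$

We turn to the existence of a single multiplier. We first exclude exceptional points altogether.

**Lemma 3.4** *Let $(C_p)_{p\in B}$ be admissible in $\mathbb R^d$. If any $d+1$ of the sets $D_x$ have a common point, then some $C_p$ is empty.*

**Proof.** By compactness, it suffices to show that finitely many $D_x$ always have a common point. Suppose that any $N\ge d+1$ of them do, and take $x_0,\dots,x_N$. Radon's theorem gives a partition $\{0,\dots,N\}=I\cup J$ and a point

$$z\in\operatorname{co}\{x_i:i\in I\}\cap\operatorname{co}\{x_j:j\in J\}.$$

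Fix $j\in J$ and put $W=D_z\cap\bigcap_{l\in J\setminus\{j\}}D_{x_l}$. By (6), the sets $D_{x_i}$ with $i\in I$ cover $W$. The intersection of $W$ with all but one of them involves $N$ sets of the form $D_x$, so it is nonempty. The Klee–Berge theorem yields

$$D_z\cap\bigcap_{l\ne j}D_{x_l}\ne\emptyset .$$

By symmetry this also holds for $j\in I$. A second application of the Klee–Berge theorem, with $W=D_z$, gives $\bigcap_{l=0}^ND_{x_l}\ne\emptyset$. $\square$

To remove the dependence on $d$, we slice the domain. A hyperplane *cuts* a set if both of its sides meet the set. The necessary slices come from a planar result.

**Lemma 3.5** *Let $(C_p)_{p\in B}$ be admissible in $\mathbb R^2$, and suppose that every $C_p$ has interior points. Then some line cuts every $C_p$.*

**Proof.** For $i=1,2$, put

$$\alpha_i=\max_{p\in B}\ \inf_{x\in C_p}x_i<+\infty,\qquad\beta_i=\min_{p\in B}\ \sup_{x\in C_p}x_i>-\infty .$$

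The outer extrema are attained, because the sets $D(\{x_i<c\})$ and $D(\{x_i>c\})$ are closed for every $c$. If $\alpha_i<\beta_i$ for some $i$, then any line $x_i=c$ with $\alpha_i<c<\beta_i$ cuts every $C_p$.

Otherwise we may translate so that $\beta_i\le0\le\alpha_i$ for both $i$. There are then $p_0,p_1,p_2,p_3\in B$ whose sets lie in the closed right, upper, left and lower half-planes, respectively. Put $p_4=p_0$, and let $\gamma:[0,4]\to B$ be the polygonal loop through $p_0,\dots,p_4$. Let $s$ be given by Proposition 2.2(c). We compute the winding number of $s\circ\gamma$ about the origin in two ways.

By (5), for $r\in[p_j,p_{j+1}]$ the set $C_r$ lies in the union of two consecutive half-planes. In particular $0\notin\operatorname{int}C_r$. Along this edge, $s(r)$ has a continuous argument in the interval $](j-1)\pi/2,(j+2)\pi/2[$, whose length is less than $2\pi$. At a vertex $p_j$, this determination lies in $](j-1)\pi/2,(j+1)\pi/2[$. So the determinations agree at $p_1,p_2,p_3$, and the value at $p_4$ exceeds the value at $p_0$ by $2\pi$. The winding number is $1$.

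Next, for a line $\ell$ through $0$, let $\ell^+,\ell^-$ be its two open rays, and consider the open set

$$U_\ell=B\setminus\big(D(\ell^+)\cup D(\ell^-)\big).$$

If $r\in U_\ell\cap U_{\ell'}$ with $\ell\ne\ell'$, then $C_r$ meets all four rays, and so $0\in\operatorname{int}C_r$. This does not happen on the loop. Hence the sets $\gamma^{-1}(U_\ell)$ are pairwise disjoint open subsets of $[0,4]$. There are uncountably many lines, so one of these sets is empty.

For that line, the loop lies in $Z=D(\ell^+)\cup D(\ell^-)$, a union of two compact convex sets. If the two sets meet, $Z$ is star-shaped. If they do not, the loop lies in one of them. In either case $\gamma$ is null-homotopic in $Z$. Moreover $s$ does not vanish on $Z$, since a set with $0$ in its interior meets both rays. So the winding number is $0$, a contradiction. $\square$

**Proposition 3.6** *Let $(C_p)_{p\in B}$ be admissible in $\mathbb R^d$, and let $1\le k\le d$. If any $k+1$ of the sets $D_x$ have a common point, then $\dim C_p\le d-k$ for some $p$.*

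**Proof.** Fix $k$ and use induction on $d$. Lemma 3.4 settles the case $d=k$.

Let $d>k$, and suppose that $\dim C_p\ge d-k+1\ge2$ for all $p$. By Proposition 2.2(a), there are finitely many nondegenerate triangles such that each $C_p$ contains one. A generic linear map $\pi:\mathbb R^d\to\mathbb R^2$ is injective on each of them. The sets $\pi(C_p)$ then satisfy the hypotheses of Lemma 3.5, so some line $\ell$ cuts them all.

The hyperplane $H=\pi^{-1}(\ell)$ cuts every $C_p$. Therefore

$$\dim(C_p\cap H)=\dim C_p-1>(d-1)-k\qquad\forall\,p\in B.$$

This contradicts the induction hypothesis for the admissible family $(C_p\cap H)_{p\in B}$ in $H$. $\square$

**Theorem 3.7** *Let $G:K\to Y$ be \*-quasiconvex, let $1\le k\le d$, and suppose that*

$$\operatorname{co}_{k+1}(G(K))\cap(-\operatorname{int}P)=\emptyset. \tag{8}$$

*Then there are $p\in P^*\setminus\{0\}$ and an affine subspace $L$ of codimension $k$ such that $\langle p,G(x)\rangle\ge0$ for all $x\in K\setminus L$. If $k=d$, then $p$ can be chosen valid on all of $K$.*

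**Proof.** Given $x_0,\dots,x_k\in K$, separate $\operatorname{co}\{G(x_0),\dots,G(x_k)\}$ from $-\operatorname{int}P$. This gives a multiplier valid at all these points. Hence any $k+1$ of the sets $D_x$ of the family (4) meet. Apply Proposition 3.6, or Lemma 3.4 when $k=d$. $\square$

The computation in [4, Theorem 3.2] shows that (8) is the pointedness condition restricted to sums of at most $k+1$ terms. For $k=1$, it says that $\operatorname{cone}(G(K)+\operatorname{int}P)$ contains no line. If every nonempty set in (4) has interior points, this weakest form of pointedness already implies (2).

Theorem 3.7 also shows what remains of the convexity of $G(K)+P$ without (3).

**Corollary 3.8** *If $G:K\to Y$ is \*-quasiconvex, then*

$$\operatorname{co}_{d+1}(G(K))+\operatorname{int}P=\operatorname{co}(G(K))+\operatorname{int}P.$$

**Proof.** If $y$ is not in the left-hand side, then $G-y$ satisfies (8) with $k=d$. So $G-y$ satisfies (2), and $y$ is not in the right-hand side. The other inclusion is clear. $\square$

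## 4 Optimality of the bounds and two-dimensionality

Let $m$ be the number of extreme points of $B_P$, that is, of extreme rays of $P^*$. Let $n$ be the dimension of the linear span of $P^*$. Both numbers may be infinite. Both equal $1$ when $P$ is a half-space, and are at least $2$ otherwise.

The lower bounds rest on the fact that a \*-quasiconvex mapping can take any $l+1$ prescribed values on sets of codimension less than $l$.

**Proposition 4.1** *Let $1\le l\le d$ and $a_0,\dots,a_l\in Y$. There are $b\in P$ and a \*-quasiconvex mapping $G:\mathbb R^d\to\{a_0,\dots,a_l,b\}$ that takes each value $a_j$ on a set of dimension at least $d-l+1$.*

**Proof.** Choose $b=te$ with $t>0$ so large that $b-a_j\in P$ for all $j$. With the notation of Section 3 for the standard coordinates, put

$$G=a_{j-1}\ \text{ on }S_j^-\quad(1\le j\le l),\qquad G=b\ \text{ on }S_j^+\quad(1\le j<l),\qquad G=a_l\ \text{ on }S_l^+\cup E_l .$$

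The assertion on dimensions follows from $\dim S_j^\pm=d-j+1$.

Consider a line on which $G$ is not constant, and let $x_j$ be the first coordinate that does not vanish identically on it. Then $j\le l$, and $x_j$ changes sign along the line. If $j=l$, every scalarization is monotone on the line. If $j<l$, then $G$ equals $a_{j-1}$ on one open ray and $b$ on the other, and its value at the remaining point lies in $b-P$. In both cases $\langle p,G(\cdot)\rangle$ is quasiconvex on the line for every $p\in P^*$. $\square$

**Theorem 4.2** *Suppose that $P$ is not a half-space, and let $1\le k\le d$.*

*(a) The least $M$ with the following property is $\min\{k+1,m\}$. For every convex $K\subseteq\mathbb R^d$ and every \*-quasiconvex $G:K\to Y$ satisfying (1), there are $M$ multipliers such that the points of $K$ where none is valid form a set of dimension at most $d-k$.*

*(b) The least $N$ with the following property is $\min\{k+1,n\}$. For every convex $K\subseteq\mathbb R^d$ and every \*-quasiconvex $G:K\to Y$ with $\operatorname{co}_N(G(K))\cap(-\operatorname{int}P)=\emptyset$, some multiplier is valid on $K$ outside a set of dimension at most $d-k$.*

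*If the exceptional set is required to be empty, the least numbers are $\min\{d+1,m\}$ and $\min\{d+1,n\}$.*

**Proof.** (a) Theorem 3.3 shows that $k+1$ multipliers suffice. If $m$ is finite, then $B_P$ is the convex hull of its $m$ extreme points, and one of these is valid at each point of $K$.

For the lower bound, put $l=\min\{k+1,m\}-1$. Choose distinct extreme points $q_0,\dots,q_l$ of $B_P$, with pairwise disjoint open neighbourhoods $V_0,\dots,V_l$ in $B_P$.

Milman's theorem [11, Theorem 3.25] states that if a compact set has a compact closed convex hull, then it contains all the extreme points of that hull. Hence $q_j\notin\overline{\operatorname{co}}(B_P\setminus V_j)$. By weak\* separation, followed by subtraction of a multiple of $e$, there is $a_j\in Y$ with

$$\langle q_j,a_j\rangle>0,\qquad\langle p,a_j\rangle<0\quad\forall\,p\in B_P\setminus V_j .$$

The mapping of Proposition 4.1 for these vectors satisfies (1). Each multiplier is nonnegative at no more than one $a_j$. Thus any $l$ multipliers are all negative at some common $a_j$, and this value is taken on a set of dimension at least $d-l+1>d-k$.

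(b) Theorem 3.7 shows that $N=k+1$ suffices. If $n$ is finite, the compact convex sets $D_x$ lie in an affine space of dimension $n-1$. By Helly's theorem, $N=n$ then gives a multiplier valid everywhere.

For the lower bound, put $l=\min\{k+1,n\}-1$. Choose linearly independent $q_0,\dots,q_l\in B_P$, and then $a_1,\dots,a_l\in Y$ with $\langle q_i,a_j\rangle=-\delta_{ij}$ for $0\le i\le l$. Set

$$a_0=-e-a_1-\dots-a_l .$$

The relation $\langle q_i,a_j\rangle=-\delta_{ij}$ now holds for $j=0$ too. Take $G$ from Proposition 4.1.

Any $l$ values of $G$ omit some $a_i$, and $q_i$ is nonnegative at all of them. So $\operatorname{co}_l(G(\mathbb R^d))$ misses $-\operatorname{int}P$. On the other hand, $\sum_ja_j=-e$, so every multiplier is negative at some $a_j$. It therefore fails on a set of dimension at least $d-l+1>d-k$.

For the last assertion take $k=d$, where Theorems 3.3 and 3.7 leave no exceptional point. $\square$

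We deduce a counterpart of [4, Theorem 4.2]. For a pointed cone $P$, condition (c) below means that $\dim Y\le2$.

**Corollary 4.3** *The following are equivalent, where $G$ ranges over all \*-quasiconvex mappings from finite-dimensional convex sets $K$ into $Y$:*

*(a) whenever (1) holds, there are two multipliers such that one of them is valid at each point of $K$;*

*(b) whenever $\operatorname{co}_2(G(K))\cap(-\operatorname{int}P)=\emptyset$, condition (2) holds;*

*(c) $P^*$ spans a space of dimension at most two.*

**Proof.** Each of the conditions $m\le2$ and $n\le2$ says that $B_P$ is a point or a segment. If it is a point, all three assertions hold. Otherwise apply the last assertion of Theorem 4.2. $\square$

Two hypotheses remain: the domain has finite dimension, and the cone has interior points. Parts of [4] need neither, so it is natural to ask whether they can be dropped here.

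**Example 4.4** The codimension bounds of Theorem 3.3 fail in arbitrary vector spaces. Let $X$ be the space of finitely supported real sequences. Take $Y=\ell^\infty$, $P=\ell^\infty_+$ and $e=(1,1,\dots)$, and put $a_j=\frac32e_j-e$, where $e_j$ is the $j$-th unit vector. Let $T_j$ be the set of $x\in X$ whose last nonzero coordinate is $x_j<0$. Define $G=a_j$ on $T_j$, and $G=e$ elsewhere.

On a line where $G$ is not constant, it equals some $a_j$ on one open ray and $e$ on the opposite ray. All its values lie in $e-P$, so $G$ is \*-quasiconvex. Each value has a positive coordinate, so (1) holds.

A multiplier $p\in B_P$ is valid on $T_j$ only if $\langle p,e_j\rangle\ge2/3$, which happens for at most one $j$. Thus any finitely many multipliers all fail on $T_j$ for every large $j$. These sets together lie in no hyperplane of $X$.

**Example 4.5** The interior cannot be replaced by the quasi-interior in either theorem. Take $Y=\ell^1$, $P=\ell^1_+$, $K=\,]0,1]$, and the affine mapping

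$$G(t)=\big(2^{-i}(t-1/i)\big)_{i\ge1}.$$

Its range is convex and misses $-P$. For each nonzero $p\in\ell^\infty_+$, however, $\langle p,G(t)\rangle$ has a negative limit as $t\downarrow0$. So any finitely many multipliers all fail on a common interval.

## 5 Applications

### 5.1 The value of the Lagrangian dual

Consider minimizing $f:K\to\mathbb R$ subject to $g(x)\in-P$, where $g:K\to Y$. Allowing mixtures of $d+1$ points leads to the value

$$\nu=\inf\Big\{\sum_{i=0}^dt_if(x_i):\ x_i\in K,\ t_i\ge0,\ \sum_{i=0}^dt_i=1,\ \sum_{i=0}^dt_ig(x_i)\in-P\Big\}.$$

For \*-quasiconvex data with a Slater point, these mixtures account for the whole duality gap, however many constraints there are.

**Theorem 5.1** *Suppose that $(f,g)$ is \*-quasiconvex with respect to $\mathbb R_+\times P$, and that $g(\hat x)\in-\operatorname{int}P$ for some $\hat x\in K$. Then*

$$\max_{\lambda\in P^*}\ \inf_{x\in K}\big(f(x)+\langle\lambda,g(x)\rangle\big)=\nu .$$

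**Proof.** Averaging the Lagrangian over a feasible mixture gives "$\le$". This settles the case $\nu=-\infty$. Otherwise $\nu$ is finite, and $(f-\nu,g)$ satisfies (8) with $k=d$ for the cone $\mathbb R_+\times P$. Theorem 3.7 gives a nonzero $(\gamma,\lambda)\in\mathbb R_+\times P^*$ such that $\gamma(f-\nu)+\langle\lambda,g\rangle\ge0$ on $K$. Evaluation at $\hat x$ excludes $\gamma=0$, and we divide by $\gamma$. $\square$

### 5.2 Scalarization of weakly efficient solutions

A point $\bar x\in K$ is weakly efficient for $F:K\to Y$ if $G=F-F(\bar x)$ satisfies (1). Theorem 3.3 thus reads as follows.

**Theorem 5.2** *Let $F:K\to Y$ be \*-quasiconvex and $\bar x\in K$. The following are equivalent:*

*(a) $\bar x$ is weakly efficient;*

*(b) there are affine coordinates and multipliers $p_0,\dots,p_d$ such that $\langle p_j,F(\bar x)\rangle\le\langle p_j,F(x)\rangle$ for all $j$ and all $x\in K\cap R_j$.*

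In particular, two weighted sums dispose of all competitors of $\bar x$ outside one hyperplane.

### 5.3 Minimax without lower semicontinuity

The proofs in Section 3 use only admissibility. They therefore apply in the setting of Sion's theorem [13], with no semicontinuity in the finite-dimensional minimizing variable.

**Theorem 5.3** *Let $B$ be as in Definition 2.1, and let $1\le k\le d$. Let $\varphi:K\times B\to\mathbb R$ be quasiconvex in its first variable, and quasiconcave and upper semicontinuous in its second. Put*

$$v=\inf_{x\in K}\max_{p\in B}\varphi(x,p),\qquad w_k=\inf_{x_0,\dots,x_k\in K}\ \max_{p\in B}\ \min_i\varphi(x_i,p).$$

*(a) There are $p_0,\dots,p_k\in B$ such that $\max_j\varphi(\cdot,p_j)\ge v$ on $K$ outside an affine subspace of codimension $k$.*

*(b) There is $p\in B$ such that $\varphi(\cdot,p)\ge w_k$ on $K$ outside an affine subspace of codimension $k$.*

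*For $k=d$, no exceptional set is needed.*

**Proof.** For every $c$, the sets $C_p=\{x\in K:\varphi(x,p)<c\}$ form an admissible family. For (a), take $c=v$ and apply Proposition 3.2. For (b), take $c=w_k$ and apply Proposition 3.6 or Lemma 3.4. $\square$

### 5.4 Borel mappings on Banach spaces

The bounds for $k=1$ do not depend on $d$. This allows an infinite-dimensional version, in which meagre sets replace hyperplanes.

**Theorem 5.4** *Let $K$ be a nonempty convex Borel subset of a Banach space $X\ne\{0\}$, let $Y$ be a separable normed space, and let $G:K\to Y$ be Borel measurable and \*-quasiconvex.*

*(a) If (1) holds, there are two multipliers such that the points of $K$ where neither is valid form a meagre subset of $X$.*

*(b) If $\operatorname{co}_2(G(K))\cap(-\operatorname{int}P)=\emptyset$, some multiplier is valid on $K$ outside a meagre subset of $X$.*

**Proof.** Define $C_p$ by (4). The base $B_P$ is norm bounded and weak\* metrizable. For nonempty compact $V\subseteq B_P$, the function $y\mapsto\max_{r\in V}\langle r,y\rangle$ is continuous. Hence $C_V=\bigcap_{r\in V}C_r$ is a convex Borel set.

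(a) Suppose that $C_p\cap C_q$ is nonmeagre for all $p,q$. This set is the union of the $C_V$, as $V$ runs through a countable base of compact neighbourhoods of $\{p,q\}$. So one such $C_V$ is nonmeagre. By Pettis' theorem [10], the sum of two nonmeagre Borel sets has interior points. Thus $C_V=\frac12(C_V+C_V)$ contains an open ball.

By compactness of $B_P\times B_P$, there are finitely many open balls such that each $C_p\cap C_q$ contains one. Let $E$ be an affine subspace of positive finite dimension containing their centres. Then every $C_p\cap C_q\cap E$ has interior points in $E$. This contradicts Theorem 3.3, with $k=1$, for the restriction of $G$ to $K\cap E$.

(b) Repeat the argument with $p=q$, and use Theorem 3.7 with $k=1$. $\square$

## References

[1] Berge C. (1959), Sur une propriété combinatoire des ensembles convexes, *C. R. Acad. Sci. Paris*, 248, 2698–2699.

[2] Bohnenblust H.F., Karlin S. and Shapley L.S. (1950), Games with continuous, convex pay-off, in *Contributions to the Theory of Games I*, Princeton University Press, 181–192.

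[3] Fan K. (1952), Fixed-point and minimax theorems in locally convex topological linear spaces, *Proc. Nat. Acad. Sci. USA*, 38, 121–126.

[4] Flores-Bazán F., Hadjisavvas N. and Vera C. (2007), An optimal alternative theorem and applications to mathematical programming, *J. of Global Optimization*, 37, 229–243.

[5] Ghitri M.I.A. and Hantoute A. (2023), A non-convex relaxed version of minimax theorems, arXiv:2308.09111.

[6] Glicksberg I.L. (1952), A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.*, 3, 170–174.

[7] Jeyakumar V., Oettli W. and Natividad M. (1993), A solvability theorem for a class of quasiconvex mappings with applications to optimization, *J. of Mathematical Analysis and Applications*, 179, 537–546.

[8] Klee V.L. (1951), On certain intersection properties of convex sets, *Canadian J. of Mathematics*, 3, 272–275.

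[9] Martínez-Legaz J.E. and Singer I. (1987), Lexicographical separation in $\mathbb R^n$, *Linear Algebra and its Applications*, 90, 147–163.

[10] Pettis B.J. (1950), On continuity and openness of homomorphisms in topological groups, *Annals of Mathematics*, 52, 293–308.

[11] Rudin W. (1991), *Functional Analysis*, second edition, McGraw-Hill, New York.

[12] Ruiz Galán M. (2016), A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, arXiv:1610.00888.

[13] Sion M. (1958), On general minimax theorems, *Pacific J. of Mathematics*, 8, 171–176.

[14] Tanaka T. (1994), Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, *J. of Optimization Theory and Applications*, 81, 355–377.
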